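\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\norm}[1]{\|#1\|}

\title{Sequential Random Projection by Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of Li's sequential Johnson--Lindenstrauss
theorem, in which each coordinate of the projected vector may depend on the
earlier columns of the projection matrix. The original proof uses a
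self-normalized inequality obtained by the method of mixtures. We observe that
the relative error shrinks by a known factor before each new noise term is added,
so that convexity of the exponential function can replace that machinery. The
theorem follows with its original constants and for every confidence level. The
same calculation reduces the dependence of the dimension on the horizon $T$ from
$\log T$ to $\log\log T$.
\end{abstract}

\section{Introduction}

A random projection sends a vector with coordinates $x_i$ to the sum
$\sum_i x_i\bz_i$, where the $\bz_i$ are random vectors in $\R^M$. The
Johnson--Lindenstrauss (JL) lemma rests on the fact that, for a fixed input and
suitable $\bz_i$, dimension $M=O(\varepsilon^{-2}\log(2/\delta))$ preserves the
squared length up to a factor $1\pm\varepsilon$ with probability $1-\delta$
\citep{jl}.

\subsection{Sequential random projection}

In bandit and reinforcement learning algorithms the input is built over time,
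and $x_t$ is chosen after $\bz_0,\dots,\bz_{t-1}$ have been seen. \citet{li}
proved that dimension $O(\varepsilon^{-2}\log(T/\delta))$ still preserves the
length at all times $t\le T$ simultaneously. The result is used in the analysis
of the Ensemble++ algorithm \citep{ensemble}. We know of no earlier proof by a
route other than Li's.

\paragraph{The challenges.}
Earlier work meets two obstacles.
\begin{itemize}
\item \emph{Adaptive coordinates.} For an insertion-only stream fixed in
advance, the length can be tracked at all times by chaining and a union bound
over scales \citep{bptree,chou}. These analyses take the input to be independent
of the matrix. \citet{li} deals with dependence by viewing the absolute error as
a martingale and stopping it at the first failure, which bounds the variance of
its increments.
\item \emph{A random, growing tolerance.} The absolute error must stay below
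$\varepsilon\sum_{i\le t}x_i^2$, whose scale is not known in advance. Li
therefore builds an exponential supermartingale for every Chernoff parameter,
integrates the family against a Gaussian density, and uses a second stopping time
to get a self-normalized bound in the manner of \citet{robbins} and
\citet{pena}. Four auxiliary parameters are then chosen to fit this bound under
the tolerance. These steps (Theorem~2, Appendix~A and Claim~2 of that paper) make
up most of the proof.
\end{itemize}

\paragraph{Contributions.}
We keep Li's expansion of the squared norm and the stopping at the first failure,
and we remove the second obstacle.
\begin{enumerate}
\item \textbf{A proof by convexity.} We follow the \emph{relative} error, whose
tolerance is constant. One application of convexity bounds the expected growth of
a single fixed function of this error, and summing over time finishes the proof.
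There is no mixture, no division into scales and no appeal to a concentration
inequality.
\item \textbf{A stronger bound from the same calculation.} The proof gives Li's
theorem as stated, and it shows that dimension
$O(\varepsilon^{-2}(\log(1/\delta)+\log\log T))$ is enough.
\end{enumerate}

The general tools are classical. Bounding an exit probability by the expected
growth of a nonnegative function is the stochastic Lyapunov method of
\citet{kushner}; exponential functions are used in this way by \citet{hajek} and
\citet{steinhardt}. The hyperbolic cosine is a standard two-sided potential
\citep{spencer}. Recursions for moment generating functions, combined with
Jensen's inequality, appear in the analysis of contractive stochastic
approximation \citep{chen}. Our contribution is the observation that, after
normalization, the sequential JL theorem reduces to one inequality of this kind
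(Claim~\ref{claim:drift}).

\section{Probabilistic formalism \& statements}

\subsection{Probabilistic formalism}

Fix a probability space with a filtration $(\F_t)_{t\ge0}$. Norms are Euclidean,
logarithms are natural, and relations between random variables hold almost
surely.

\begin{definition}[Conditionally sub-Gaussian process]
An adapted process $(\bz_t)_{t\ge1}$ in $\R^M$ is \emph{conditionally
$\sigma$-sub-Gaussian} if, for all $t\ge1$ and all fixed $\bh\in\R^M$,
\begin{equation}\label{eq:subg}
  \E\bigl[e^{\langle\bh,\bz_t\rangle}\mid\F_{t-1}\bigr]
  \le e^{\sigma^2\norm{\bh}^2/2}.
\end{equation}
\end{definition}

This is the definition in \citet{li}, where $\bh$ is written as a scalar times a
unit vector. When $\norm{\bz_t}=1$, inequality \eqref{eq:subg} also holds for
every bounded $\F_{t-1}$-measurable $\bh$. Indeed, if $\bh$ takes finitely many
values, apply \eqref{eq:subg} on each level set. Any other such $\bh$ is a
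uniform limit of these, and both sides pass to the limit.

\subsection{The probability bound for sequential random projection}

\begin{theorem}[Sequential random projection]\label{thm:main}
Fix $\varepsilon,\delta\in(0,1)$, an integer $T\ge0$, and real numbers $c_0>0$,
$c_x\ge0$ and $x_0\ne0$. Assume that
\begin{itemize}
\item $\bz_0\in\R^M$ is $\F_0$-measurable and
      $\bigl|\norm{\bz_0}^2-1\bigr|\le\varepsilon/2$;
\item $(\bz_t)_{t\ge1}\subset\R^M$ is adapted and conditionally
      $\sqrt{c_0/M}$-sub-Gaussian, with $\norm{\bz_t}=1$;
\item for $t\ge1$, $x_t\in\R$ is $\F_{t-1}$-measurable and $x_t^2\le c_x$.
\end{itemize}
Put
\[
  a=\frac{M\varepsilon^2}{8c_0(1+\varepsilon)},\qquad
  L=\log\Bigl(1+\frac{c_xT}{x_0^2}\Bigr).
\]
Then the event
\begin{equation}\label{eq:jl}
  \forall t\in\{0,\dots,T\},\qquad
  (1-\varepsilon)\sum_{i=0}^t x_i^2
  \le\Bigl\|\sum_{i=0}^t x_i\bz_i\Bigr\|^2
  \le(1+\varepsilon)\sum_{i=0}^t x_i^2
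\end{equation}
fails with probability at most $2(1+L)/(1+e^a)$. In particular, it holds with
probability at least $1-\delta$ whenever
\begin{equation}\label{eq:M}
  M\ge\frac{16c_0(1+\varepsilon)}{\varepsilon^2}
  \Bigl(\log\frac1\delta+\log\Bigl(1+\frac{c_xT}{x_0^2}\Bigr)\Bigr).
\end{equation}
\end{theorem}

\begin{remark}
The last assertion is Theorem~1 of \citet{li}. There $x_0\ne0$ is implicit,
because \eqref{eq:M} divides by $x_0^2$. That theorem also assumes
$\E\norm{\bz_0}^2=1$, which we do not need.
\end{remark}

\begin{remark}
By the first assertion, \eqref{eq:M} may be replaced by
\[
  M\ge\frac{8c_0(1+\varepsilon)}{\varepsilon^2}
  \Bigl(\log\frac2\delta+\log(1+L)\Bigr),
\]
which grows like $\log\log T$. For random sign matrices and streams fixed in
advance, this order was already known
(\citealp{bptree}; \citealp[Corollary~4.2]{chou}).
\end{remark}

\begin{example}[Random signs]
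Let $\bz_0,\bz_1,\dots$ be independent and uniform on $\{\pm M^{-1/2}\}^M$, and
let $\F_t=\sigma(\bz_0,\dots,\bz_t)$. Since $\cosh u\le e^{u^2/2}$, the theorem
applies with $c_0=1$ to any measurable rule $x_t=f_t(\bz_0,\dots,\bz_{t-1})$ with
$f_t^2\le c_x$. The uniform distribution on the sphere also has $c_0=1$
\citep[Example~1]{li}.
\end{example}

\section{Technical ideas \& details}

Write
\[
  \bw_t=\sum_{i=0}^t x_i\bz_i,\qquad
  S_t=\sum_{i=0}^t x_i^2,\qquad
  U_t=\frac{2a}{\varepsilon}\cdot\frac{\norm{\bw_t}^2-S_t}{S_t}.
\]
Thus $U_t$ is the relative error, scaled so that $|U_0|\le a$ and so that
\eqref{eq:jl} reads $\max_{t\le T}|U_t|\le2a$. For $t\ge1$, expanding the square
and using $\norm{\bz_t}=1$ gives
\[
  \norm{\bw_t}^2-S_t
  =\norm{\bw_{t-1}}^2-S_{t-1}+2x_t\langle\bw_{t-1},\bz_t\rangle .
\]
After multiplication by $2a/(\varepsilon S_t)$, this becomes
\begin{equation}\label{eq:rec}
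  U_t=(1-p_t)U_{t-1}+\langle\bh_t,\bz_t\rangle,
  \qquad\text{where}\quad
  p_t=\frac{x_t^2}{S_t}\in[0,1),\quad
  \bh_t=\frac{4a\,x_t}{\varepsilon S_t}\,\bw_{t-1}.
\end{equation}
Both $p_t$ and $\bh_t$ are $\F_{t-1}$-measurable. Since $S_t\ge x_0^2>0$, each
$U_t$ and each $\bh_t$ is bounded, so all expectations below are finite.

The idea is that $p_t$ plays two roles in \eqref{eq:rec}. It is the fraction by
which the old error shrinks, and it also controls the variance of the new noise.
The exponent in the sub-Gaussian bound is therefore a convex combination of the
old error and a constant.

\subsection{Stopped process and one-step bound}

Let $\tau=\min\{t\ge0:|U_t|>2a\}$, with $\min\emptyset=\infty$, and let
\[
  \phi(u)=e^u+e^{-u}-2 .
\]
The function $\phi$ is nonnegative, even, and increasing on $[0,\infty)$. For
$t\ge1$, the event $\{t\le\tau\}$ belongs to $\F_{t-1}$.

\begin{claim}\label{claim:drift}
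For $t\ge1$, on the event $\{t\le\tau\}$,
\[
  \E[\phi(U_t)\mid\F_{t-1}]\le\phi(U_{t-1})+2(e^a-1)\,p_t .
\]
\end{claim}

\begin{proof}
On this event $|U_{t-1}|\le2a$, so
$\norm{\bw_{t-1}}^2\le(1+\varepsilon)S_{t-1}\le(1+\varepsilon)S_t$. By the
definition of $a$,
\[
  \frac{c_0}{2M}\norm{\bh_t}^2
  =a\,p_t\,\frac{\norm{\bw_{t-1}}^2}{(1+\varepsilon)S_t}\le a\,p_t .
\]
For either sign, \eqref{eq:rec}, \eqref{eq:subg} and convexity of the exponential
now give
\[
  \E[e^{\pm U_t}\mid\F_{t-1}]
  \le e^{(1-p_t)(\pm U_{t-1})+p_ta}
  \le(1-p_t)\,e^{\pm U_{t-1}}+p_t\,e^a .
\]
Adding the two inequalities and subtracting $2$ bounds
$\E[\phi(U_t)\mid\F_{t-1}]$ by $(1-p_t)\phi(U_{t-1})+2(e^a-1)p_t$. The claim
follows because $\phi\ge0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $q=\prob(\tau\le T)$, the probability that \eqref{eq:jl} fails. Since
$p_t=1-S_{t-1}/S_t\le\log(S_t/S_{t-1})$, we have
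$\sum_{t=1}^Tp_t\le\log(S_T/S_0)\le L$. On $\{\tau\le T\}$ we have
$|U_{T\wedge\tau}|>2a$. Hence, by Claim~\ref{claim:drift} and $|U_0|\le a$,
\begin{align*}
  q\,\phi(2a)\le\E\,\phi(U_{T\wedge\tau})
  &=\E\,\phi(U_0)+\sum_{t=1}^T
    \E\bigl[\mathbf 1_{\{t\le\tau\}}\bigl(\phi(U_t)-\phi(U_{t-1})\bigr)\bigr]\\
  &\le\phi(a)+2(e^a-1)L .
\end{align*}
Now $\phi(a)=(e^a-1)(1-e^{-a})$ and $\phi(2a)=(e^a-1)(1+e^a-e^{-a}-e^{-2a})$.
Dividing by $e^a-1>0$ and using $q\le1$, we get
\[
  q\,(1+e^a)\le1-e^{-a}+2L+q\,(e^{-a}+e^{-2a})\le2+2L .
\]
This is the first assertion. Finally, \eqref{eq:M} says that
$a/2\ge\log(1/\delta)+L$. As $1+L\le e^L$ and $1+e^a\ge2e^{a/2}$, it implies
$q\le e^{L-a/2}\le\delta$.
\end{proof}

\section{Conclusions}

The sequential JL theorem follows from the recursion \eqref{eq:rec} for the
relative error, convexity of the exponential, and a telescoping sum. Apart from
the stopping rule, the only property of the adaptive coordinates that the
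argument uses is the pathwise bound $\sum_{t=1}^T x_t^2/S_t\le L$. Convexity
makes the costs of successive steps add, so the bound on the failure probability
is linear in $L$. This is why no mixture is needed and why the dimension depends
on the horizon only through $\log\log T$.

\end{document}
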